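# No Dimensional Coresets for Adaptive Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dimension-independent coresets for regularized classification when each data point may depend on which earlier points were kept. With regularizer $\|w\|^2/k$, the optimal size for the svm loss is $\Theta(k^2\varepsilon^{-2}\log(1/\varepsilon))$. The lower bound holds for every algorithm that assigns its weights online, and it exceeds the $\Theta(k^2/\varepsilon^2)$ known for fixed data. Uniform sampling attains it. Uniform sampling needs $\Theta(k\varepsilon^{-2}\log\log k)$ points for the logistic loss and $\Theta(k/\varepsilon^2)$ for the sigmoid. These two upper bounds improve the published ones even for iid samples. In our hard instances, one classifier collects the errors made at many scales while paying for its norm only once.

## 1 Introduction

A coreset stands in for a data set by preserving the objective value of every model. Alishahi and Phillips (2024) showed that, for regularized linear classification, a uniform sample is a coreset at a size that does not depend on the dimension. Such a sample can be collected as the data arrive. However, when a model trained on the sample is in use, later data can depend on the sample. We ask how small a no dimensional coreset can be in that case.

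Let $B$ be the unit ball of $\mathbb R^d$, with labels absorbed into the points. For $k\ge1$ let $\ell_w(x)=\phi(\langle x,w\rangle)+\|w\|^2/k$. We write $Pf=\int f\,dP$. A finitely supported measure $Q$ is an *$\varepsilon$-coreset* for a probability measure $P$ on $B$ if
$$|Q\ell_w-P\ell_w|\le\varepsilon P\ell_w\qquad\text{for all }w\in\mathbb R^d.$$
We consider three choices of $\phi$:

- *sigmoid:* $\sigma(t)=1/(1+e^t)$,
- *logistic:* $\operatorname{logistic}(t)=\log(1+e^{-t})$,
- *svm:* $\operatorname{svm}(t)=(1-t)_+$.

Alishahi and Phillips proved that $O(k^3/\varepsilon^2)$ iid samples suffice. Alishahi, Munteanu, Omlor and Phillips (2026) found the right powers of $k$. They also ruled out dimension-free bounds for ReLU with this regularizer, so we omit that loss. Both papers assume that the data are fixed before sampling begins.

**Main Results.** Table 1 compares our bounds with theirs.

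- For svm, adaptivity costs a factor $\Theta(\log(1/\varepsilon))$. No online choice of sampling probabilities or weights avoids it.
- For logistic loss, uniform sampling needs $\Theta(k\varepsilon^{-2}\log\log k)$ points. The iterated logarithm is necessary.
- For the sigmoid, adaptivity costs only a constant factor.

**Table 1.** Coreset sizes in units of $\varepsilon^{-2}$, for large $k$, small $\varepsilon$ and constant failure probability.

| $\phi$ | Fixed data (2024) | Fixed data (2026) | Adaptive, uniform sampling | Adaptive, best online algorithm |
|---|---|---|---|---|
| svm | $O(k^3)$ | $\Theta(k^2)$ | $\Theta(k^2\log\frac1\varepsilon)$ | $\Theta(k^2\log\frac1\varepsilon)$ |
| logistic | $O(k^3/\sqrt{\log k})$ | $O(k\log^3\frac k\varepsilon\log\log k)$, $\Omega(k/\log k)$ | $\Theta(k\log\log k)$ | $O(k\log\log k)$, $\Omega(k)$ |
| $\sigma$ | $O(k^3)$ | $O(k\log^3\frac k\varepsilon\log\log k)$, $\Omega(k/\log^3k)$ | $\Theta(k)$ | $\Theta(k)$ |

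### 1.1 Preliminaries

Norms are Euclidean and logarithms are natural unless marked otherwise. The letters $c,C$ denote positive absolute constants, and $g$ is a standard Gaussian. For $h:\mathbb R\to\mathbb R$ we write $h_w(x)=h(\langle x,w\rangle)$.

**Online coresets.** In round $t=1,\dots,n$, an adversary who has seen all earlier rounds presents $x_t\in B$. The algorithm, which knows $n,k,\varepsilon$, answers with an irrevocable weight $u_t$. It succeeds if $Q=\sum_tu_t\delta_{x_t}$ is an $\varepsilon$-coreset for $P=\frac1n\sum_t\delta_{x_t}$. Its *size* is the number of nonzero weights. *Uniform sampling at rate $m$* sets $u_t=1/m$ with probability $p=m/n$, independently in each round, and $u_t=0$ otherwise.

**Adaptive samples.** Our upper bounds hold in a wider setting. In round $t$, a point $X_t$ is drawn from a law $P_t$ on $B\cup\{\bot\}$, where $\bot$ means that nothing is drawn. The law may depend on $X_1,\dots,X_{t-1}$ and satisfies $P_t(B)=m/n$. Let $P$ and $Q$ be the restrictions to $B$ of $\frac1m\sum_tP_t$ and $\frac1m\sum_t\delta_{X_t}$. We call $Q$ an *adaptive sample of rate $m$*.

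Uniform sampling is the case $P_t=p\delta_{x_t}+(1-p)\delta_\bot$, after conditioning on the adversary's own randomness. An iid sample is the case $n=m$ and $P_t=P$.

### 1.2 Our Contributions

The first lower bound places no restriction on how the online weights are computed.

**Theorem 1.1.** *Let $k\ge1$, $0<\varepsilon\le1/4$, $m\le ck^2\varepsilon^{-2}\log(1/\varepsilon)$ and $n\ge4m$. In a suitable dimension there is a deterministic adversary against which no sequence of weights with at most $m$ nonzero entries is an $\varepsilon$-coreset for svm.*

The logistic loss is smooth, so the small scales used against svm are of no use. Its exponential tail instead allows $\Theta(\log\log k)$ large scales to contribute equally.

**Theorem 1.2.** *Let $k\ge C$, $0<\varepsilon\le1/800$, $m\le ck\varepsilon^{-2}\log\log k$ and $n\ge8m$. In a suitable dimension there is an adversary against which uniform sampling at rate $m$ gives an $\varepsilon$-coreset for the logistic loss with probability at most $1/10$.*

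Both lower bounds are tight.

**Theorem 1.3.** *Let $k\ge1$ and $\varepsilon,\delta\in(0,1/2)$. In every dimension, an adaptive sample of rate $m$ is an $\varepsilon$-coreset with probability at least $1-\delta$ if*
$$m\ge\frac{C}{\varepsilon^2}\cdot\begin{cases}k\log\frac1\delta&\text{for }\sigma,\\ k\log\log(16k)+k\log\frac1\delta&\text{for logistic},\\ k^2\log\frac1\varepsilon+k\log\frac1\delta&\text{for svm}.\end{cases}$$

**Deterministic algorithms.** On a fixed stream, a randomized online algorithm achieves size $O(k^2/\varepsilon^2)$ for svm by drawing its indices in advance (Alishahi et al., 2026). Our results show that the randomness is needed.

**Corollary 1.4.** *For $k\ge 1$ and $\varepsilon\le1/4$, the optimal size of a deterministic online $\varepsilon$-coreset for svm, in the worst case over $n$ and $d$, is $\Theta(k^2\varepsilon^{-2}\log(1/\varepsilon))$.*

## 2 Proofs of Main Results

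The lower bounds share two inequalities. Put $\xi_t=u_t-1/n$. Suppose that $Q$ is an $\varepsilon$-coreset with $\varepsilon\le1/4$, and that $S=\{t:u_t\ne0\}$ satisfies $|S|\le m\le n/4$. Taking $w=0$ gives $|\sum_t\xi_t|\le\varepsilon$. Hence
$$\sum_{t\in S}\xi_t\ge1-\varepsilon-\frac mn\ge\frac12,\tag{1}$$
and, for every $w$,
$$\Big|\sum_t\xi_t\,\phi(\langle x_t,w\rangle)\Big|\le\varepsilon\Big(P\phi_w+\frac{2\|w\|^2}{k}\Big).\tag{2}$$

### 2.1 Proof of Theorem 1.1

The adversary builds a complex vector whose coordinates all have the same modulus. Each node of a binary forest fixes the relative phase of its two halves so as to profit from the algorithm's errors. Their common phase stays free for the parent, so every level can use the full norm of the vector.

**The adversary.** If $\varepsilon\le\varepsilon_0:=1/160000$, let $L$ be the largest integer with $2^{L+1}\le(200\varepsilon)^{-2}$. Then $L\ge\log_2(1/\varepsilon)$. For larger $\varepsilon$ let $L=0$.

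Take $\lceil k^2\rceil$ complete binary trees of height $L$, with $D=\lceil k^2\rceil2^L$ leaves in total. Assign the standard basis vectors of $\mathbb C^D$ to the leaves. For a node $\nu$ of height $j$ let $\gamma_\nu=\sqrt{2^j/D}\le1/k$. On each level the numbers $\gamma_\nu^2$ sum to $1$.

Viewing $\mathbb C^D$ as $\mathbb R^{2D}$, the points will be
$$x_t=\tfrac12(1,y_t),\qquad y_t=(\gamma_t,z_t,e_t)\in\mathbb R\times\mathbb C^D\times\mathbb R^n,$$
where $e_t$ is the $t$-th basis vector.

The adversary processes the internal nodes from the bottom up. Suppose the children of the current node $\nu$ have been assigned unit vectors $a,b$. It keeps a complex number $Z_\nu$, initially $0$, and repeats these steps:

1. Choose $\alpha_t$ so that $e^{i\alpha_t}$ is perpendicular to $Z_\nu$ in the plane.
2. Present the point with $\gamma_t=\gamma_\nu$ and $z_t=(a+e^{i\alpha_t}b)/\sqrt2$.
3. Add $\xi_te^{i\alpha_t}$ to $Z_\nu$.

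Write $t\in\nu$ for these rounds. Whatever the algorithm does, $|Z_\nu|^2=\sum_{t\in\nu}\xi_t^2$. The node *closes* as soon as $|Z_\nu|\ge\gamma_\nu/(4\sqrt{mL})$. It is then assigned the unit vector $(a+e^{i\beta_\nu}b)/\sqrt2$, where $\beta_\nu$ maximizes
$$F_\nu(\beta)=\sum_{t\in\nu}\xi_t\Big|\cos\frac{\beta-\alpha_t}2\Big|.$$
Once all internal nodes have closed, the remaining rounds use $\gamma_t=0$ and $z_t=0$.

The means of $|\cos(x/2)|$ and $|\cos(x/2)|\cos x$ over a period are $2/\pi$ and $2/(3\pi)$. Averaging $F_\nu$ against the density $(1+\cos(\beta-\arg Z_\nu))/(2\pi)$ therefore gives
$$F_\nu(\beta_\nu)\ge\frac2\pi\Big(\sum_{t\in\nu}\xi_t+\frac{|Z_\nu|}3\Big).\tag{3}$$

Now suppose that the algorithm succeeds with size at most $m$. For a unit vector $v$, inequality (2) at $w=2(1,-v)$ reads
$$\Big|\sum_t\xi_t\langle y_t,v\rangle_+\Big|\le\varepsilon\Big(\frac1n\sum_t\langle y_t,v\rangle_++\frac{16}k\Big).\tag{4}$$

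**Step 1: the vector $\xi$ is short.** By (1) and Cauchy–Schwarz, $\|\xi\|\ge1/(2\sqrt m)\ge1/\sqrt n$. Apply (4) to $v=\pm(0,0,\xi/\|\xi\|)$ and subtract the two sums. This gives
$$\|\xi\|\le\varepsilon(n^{-1/2}+32/k)\le\varepsilon\|\xi\|+32\varepsilon/k.$$
Thus $\|\xi\|\le43\varepsilon/k$, and $m\ge k^2/(86\varepsilon)^2$. This proves the theorem for $\varepsilon>\varepsilon_0$, so assume $\varepsilon\le\varepsilon_0$.

**Step 2: every node closes.** Otherwise each round belongs to some node. At most $D$ rounds close a node. Over all other rounds, $\sum\xi_t^2\le\sum_\nu\gamma_\nu^2/(16mL)=1/(16m)$, where $\nu$ runs over internal nodes. Hence
$$\sum_{t\in S}\xi_t\le\frac14+\sqrt D\,\|\xi\|\le\frac14+43\varepsilon\sqrt{2^{L+1}}<\frac12,$$
contradicting (1).

**Step 3: the levels add up.** Let $v^*$ be the normalized sum of the root vectors. Its restriction to the leaves below $\nu$ is the vector of $\nu$ times a complex number of modulus $\gamma_\nu$. For $t\in\nu$, the Hermitian product of $z_t$ and $v^*$ thus has modulus $\gamma_\nu|\cos\frac{\beta_\nu-\alpha_t}2|\le1/k$.

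Apply (4) to $v=(0,e^{i\theta}v^*,0)$ and average over $\theta$. Since the mean of $(\operatorname{Re}e^{i\theta}\zeta)_+$ is $|\zeta|/\pi$, we get
$$\frac1\pi\sum_\nu\gamma_\nu F_\nu(\beta_\nu)\le\frac{17\varepsilon}k.$$
Applying (4) to $v=(1,0,0)$ gives $|\sum_t\xi_t\gamma_t|\le17\varepsilon/k$. With (3) and the closing rule, these yield
$$\frac1{12}\sqrt{\frac Lm}\le\frac13\sum_\nu\gamma_\nu|Z_\nu|\le\Big(\frac{\pi^2}2+1\Big)\frac{17\varepsilon}k\le\frac{101\varepsilon}k.$$
So $m\ge Lk^2/(1212\varepsilon)^2$, which proves the theorem. ∎

### 2.2 Proof of Theorem 1.2

Very small samples are excluded by a fixed input.

**Lemma 2.1.** *Let $\phi$ be the sigmoid or logistic loss, $\varepsilon<1/50$ and $n\ge4m$. If the points $e_1,\dots,e_n$ have a weighted subset of size at most $m$ that is an $\varepsilon$-coreset, then $m\ge k/(2500\varepsilon^2)$.*

*Proof.* Let $a=\min(1,\sqrt{k/m})$ and $w=-a\sum_{t\in S}e_t$, so $\|w\|^2\le k$. Both losses satisfy $\phi(0)\le1$, $\phi(-1)\le2$ and $\phi(-a)-\phi(0)\ge a/5$. By (1), the left side of (2) is at least $a/10-\varepsilon$. The right side is at most $4\varepsilon$. So $a\le50\varepsilon<1$. ∎

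We also use the reverse Chernoff bound of Klein and Young (2015). If $X$ is binomial with success probability at most $1/2$ and mean $\mu$, and if $0<\eta\le1/2$ and $\eta^2\mu\ge3$, then
$$\Pr[X\ge(1+\eta)\mu]\ge e^{-9\eta^2\mu}.\tag{5}$$

*Proof of Theorem 1.2.* Set
$$r=28^2,\quad L=\lfloor\log_r\log k\rfloor,\quad\eta=400\varepsilon,\quad\Delta=\tfrac14\log k,\quad\Delta_j=28^{\,j-L+1}\Delta\quad(0\le j<L).$$
Note that $\Delta_0\ge\frac14\sqrt{\log k}$. A coreset whose nonzero weights equal $1/m$ has at most $2m$ points. By Lemma 2.1 and the choice of $c$, we may therefore assume
$$\frac k{5000\varepsilon^2}\le m\le\frac{kL}{18\eta^2}.$$
Let $n_j=\lceil n\Delta_j/(kL)\rceil$ and $\mu_j=mn_j/n$. For large $k$,
$$\frac{\Delta_j}{kL}\le\frac{n_j}n\le\frac{2\Delta_j}{kL},\qquad\varepsilon^2\mu_j\ge1,\qquad9\eta^2\mu_j\le\Delta_j.\tag{6}$$

**The adversary.** Take a complete $r$-ary tree with heights $0,\dots,L-1$. It has at most $\log k$ nodes, of which $\Delta^2/\Delta_j^2$ have height $j$. A node of height $j$ owns $N_j=\lceil e^{2\Delta_j}\rceil$ *cells*. Each cell has a unit vector $z$, and is presented as $n_j$ consecutive copies of $(\Delta_j/\Delta,\,z)/\sqrt2$. Its *count* is the number of copies that are sampled.

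Nodes are processed from the bottom up, in a fixed order. After presenting a node, the adversary *selects* its $q_j=\lceil e^{\Delta_j/2}\rceil$ cells of largest count, breaking ties by index.

The cells at the leaves receive distinct standard basis vectors. A cell at an internal node picks one selected cell from each child, uniformly and independently. Its vector is $r^{-1/2}$ times the sum of the $r$ picked vectors, which have disjoint supports.

By (6), the cells occupy an $O(k^{-1/2}\log^2k)$ fraction of the rounds. All remaining rounds present the padding point $(1,0)/\sqrt2$.

**Step 1: the counts.** The schedule is fixed, so the counts are independent binomials that depend only on the algorithm's coins. We claim that the following hold with probability $1-o(1)$ as $k\to\infty$, uniformly in $\varepsilon,m,n$.

(a) Every selected cell of height $j$ has count at least $(1+\eta)\mu_j$.

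(b) Every cell of height $j$ has count within $\varepsilon e^{2\Delta_j}\mu_j$ of $\mu_j$.

(c) The sum of $\xi_t$ over the padding rounds has absolute value at most $\varepsilon$.

By (5) and (6), the expected number of cells in a node that reach the threshold in (a) is at least $e^{\Delta_j}\ge2q_j$. Chebyshev's inequality bounds the failure probability of (a) by $4e^{-\Delta_j}$ per node. It bounds that of (b) by $N_je^{-4\Delta_j}$ per node, and that of (c) by $1/(m\varepsilon^2)\le5000/k$. A union bound proves the claim.

**Step 2: the overlaps.** Condition on the algorithm's coins, so only the picks are random. For two distinct cells $z,z'$ of a node of height $j$, let $E_j(\theta)=\mathbb E\,e^{\theta\langle z,z'\rangle}$. All inner products are nonnegative, so $E_j$ is nondecreasing and at least $1$ for $\theta\ge0$. Also $E_0=1$.

In each child the two cells make the same pick with probability $1/q_{j-1}$, and different children are independent. Hence
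$$E_j(\theta)\le\big(E_{j-1}(\theta/r)+e^{\theta/r}/q_{j-1}\big)^r.$$
Since $7\Delta_j/r=\Delta_{j-1}/4$, the numbers $a_j=\log E_j(7\Delta_j)$ satisfy $a_j\le r(a_{j-1}+e^{-\Delta_0/4})$. Thus $a_j\le2r^je^{-\Delta_0/4}\le\log2$ for large $k$.

*Mark* the first selected cell of the root, and recursively mark the cells picked by marked cells. Each node has one marked cell $z^*$. Its index depends only on picks made above the node, so it is independent of the vectors in the node. By Markov's inequality, the following fails with probability at most $2N_je^{-3\Delta_j}$ per node.

(d) In each node of height $j$, $\sum_{z\text{ unmarked}}e^{7\Delta_j\langle z^*,z\rangle}\le e^{3\Delta_j}$.

For large $k$, properties (a)–(d) hold together with probability at least $9/10$.

**Step 3: the classifier.** Assume (a)–(d). Let $v$ be the marked vector of the root, and let $w=\sqrt2\,\Delta\,(6,-7v)$. Then $\|w\|^2=170\Delta^2$. The restriction of $v$ to the coordinates below a node of height $j$ is $(\Delta_j/\Delta)z^*$. A cell $z$ of that node therefore has margin
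$$\langle x,w\rangle=6\Delta_j-7\Delta_j\langle z^*,z\rangle.$$
The marked cell has loss between $\Delta_j$ and $2\Delta_j$. By (d), the losses of the unmarked cells sum to at most $e^{-3\Delta_j}$. The padding point has loss at most $k^{-3/2}$.

Let $\Lambda$ be the sum of $\Delta_jn_j/n$ over all nodes. By (6), each level contributes at least $\Delta^2/(kL)$, so $\Lambda\ge\Delta^2/k$. Consequently
$$P\phi_w+2\|w\|^2/k\le4\Lambda+340\Lambda.$$
On the other hand, the $\xi_t$ of a cell sum to $(\text{count}-\mu_j)/m$, and $\mu_j/m=n_j/n$. Use (a) for marked cells, (b) for unmarked cells and (c) for the padding. We obtain
$$\sum_t\xi_t\phi(\langle x_t,w\rangle)\ge\eta\Lambda-\varepsilon\Lambda-\varepsilon\Lambda=398\,\varepsilon\Lambda.$$
This violates (2). ∎

### 2.3 Proof of Theorem 1.3

We write each loss as a combination of Gaussian smoothings, plus a small remainder in the case of svm. Let $\mathcal N_s\psi(y)=\mathbb E\,\psi(y+sg)$.

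**Definition 2.2.** A *decomposition* of $h:\mathbb R\to\mathbb R$ is a family $(\psi_a,s_a,M_a)$, indexed by a finite measure space with measure $\omega$, such that $h=\int\mathcal N_{s_a}\psi_a\,d\omega$. Here $s_a,M_a>0$, and each $\psi_a$ grows at most linearly. Its *envelope* $\bar h$ and *costs* $K,W$, all assumed finite, are
$$\bar h=\int\frac{\mathcal N_{s_a}(\psi_a^2)}{M_a}\,d\omega,\qquad K=\int\frac{M_a}{s_a^2}\,d\omega,\qquad W=\int M_a\,d\omega.$$

If $|\psi_a|\le M_a$, the integrand of $\bar h$ is at most $\mathcal N_{s_a}|\psi_a|$. The next three lemmas are proved in Appendix B. In them, $Q$ is an adaptive sample of rate $m$.

**Lemma 2.3.** *Fix a decomposition of $h$ and $\varepsilon,\tau>0$. With probability at least $1-3e^{-\tau}$, all $w$ satisfy*
$$|(Q-P)h_w|\le\varepsilon(Q+P)\bar h_w+\frac{K\|w\|^2+W\tau}{\varepsilon m}.$$

**Lemma 2.4.** *Let $b_j=2^jb_0>0$, and let $\kappa_j\ge1$ satisfy $\kappa_{j+1}\le4\kappa_j$. Put*
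$$s_j=\frac{b_j}{4\sqrt{\kappa_j}},\qquad H_j(y)=\mathbb E(y-b_j+s_jg)_+,\qquad T_j(y)=b_je^{-8\kappa_j(1-y/b_j)^2}.$$
*Then $H_j(y)\le T_j(y)$ for $y\le b_j$. For each $J\ge0$, the function $H_0$ has a decomposition with $K\le32\sum_j\kappa_j/b_j$, with $W\le4b_J$, and with*
$$\bar H_0(y)\le8y_++2\sum_{j:\,b_j>2y}T_j(y)\qquad\text{for }y<b_J/2.$$

**Lemma 2.5.** *Let $h$ be $1$-Lipschitz with $h(0)=0$ and $|h|\le A\le4$. Suppose $mA^2\ge1$ and $1\le\tau\le m/3$. With probability at least $1-8e^{-\tau}$,*
$$\sup_{\|w\|\le1}|(Q-P)h_w|\le C\sqrt{\frac{\log(2mA^2)}m}+CA\sqrt{\frac\tau m}.$$

*Proof of Theorem 1.3.* Assume the stated bound on $m$ with constant $3$, and with some $\tau\ge1$ in place of $\log(1/\delta)$. For small $\varepsilon$, we show that $Q$ is a $C\varepsilon$-coreset with probability $1-Ce^{-\tau}$. Rescaling $\varepsilon$ and choosing $\tau=\log(C/\delta)$ then proves the theorem.

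The number of sampled points is binomial, so $|Q(B)-1|\le\varepsilon$ except with probability $2e^{-\tau}$. We also have $(1+\|w\|^2)/k\le5P\ell_w$. Indeed, the regularizer gives this when $\|w\|\ge1/2$, and $\phi(1/2)\ge1/4$ gives it otherwise. It is therefore enough to prove, for all $w$,
$$|(Q-P)\phi_w|\le C\varepsilon\Big((Q+P)\phi_w+\frac{1+\|w\|^2}k\Big),\tag{7}$$
because $Q\phi_w\le P\phi_w+|(Q-P)\phi_w|$.

For the two smooth losses we replace $w$ by $-w$. We use the fact that the standard logistic distribution is the law of $Vg$, where $V/2$ is independent of $g$ and has the Kolmogorov distribution (Andrews and Mallows, 1974; Stefanski, 1991). All positive and negative moments of $V$ are finite. Thus
$$\frac1{1+e^{-y}}=\Pr[y+Vg\ge0],\qquad f(y):=\log(1+e^y)=\mathbb E(y+Vg)_+,\tag{8}$$
where the second identity is the integral of the first.

**Sigmoid.** Identity (8) is a decomposition with $\psi=\mathbf 1_{[0,\infty)}$, $s=V$ and $M=1$. Its envelope is the function itself, and $K,W\le C$. Lemma 2.3 gives (7).

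**Logistic.** Apply Lemma 2.4 with $b_0=1$ and $\kappa_j=\min(2^j,\,j+1+\log k)$. Then
$$K\le32\sum_{j\ge0}\min\big(1,\,2^{-j}(j+1+\log k)\big)\le C\log\log(16k).$$
Let $y<b_j/2$. If $\kappa_j=b_j$, then $T_j(y)\le b_je^{-4(b_j-y)}\le b_je^{-2b_j}\min(1,e^y)$. Otherwise $T_j(y)\le b_je^{-2\kappa_j}\le2^je^{-2j}/k$. Both $y_+$ and $\min(1,e^y)$ are at most $2f(y)$. Hence $\bar H_0\le C(f+1/k)$ on $y<b_J/2$. The bound on $T_0$, together with $H_0(y)\le y$ for $y\ge1/2$, also gives $H_0\le Cf$ everywhere.

For each integer $i\ge0$, apply Lemma 2.3 with $J=i+2$ and confidence parameter $\tau+i$. Given $w$, use the least $i$ with $\|w\|\le2^i$. Then $W(\tau+i)\le64\tau(1+\|w\|^2)$. So, with probability $1-Ce^{-\tau}$, the quantity $|(Q-P)(H_0)_w|$ is at most the right side of (7) for all $w$.

It remains to treat $f-H_0$. Here $s_0=1/4$. Index a decomposition by the value of $V$, with $s=\min(V,s_0)$, $M=V+2$ and
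$$\psi(y)=\mathbb E_g\Big(y+\sqrt{V^2-s^2}\,g\Big)_+-\mathbb E_g\Big(y-1+\sqrt{s_0^2-s^2}\,g\Big)_+.$$
By (8) this decomposes $f-H_0$. Since $|\psi|\le M$, its envelope is at most $f+H_0\le Cf$. Its costs are absolute constants. One more use of Lemma 2.3 gives (7).

**Svm.** Map $x$ to $\tilde x=(1,x)/\sqrt2$, and $w$ to the unit vector $v=(1,-w)/\sqrt{1+\|w\|^2}$. Then
$$\operatorname{svm}(\langle x,w\rangle)=\sqrt{2(1+\|w\|^2)}\;\langle\tilde x,v\rangle_+.$$
Writing $R(y)=y_+$, it suffices to show for the mapped sample that
$$|(Q-P)R_v|\le C\varepsilon\big((Q+P)R_v+1/k\big)\qquad\text{for }\|v\|\le1.\tag{9}$$

Apply Lemma 2.4 with $b_0=1/k$, $\kappa_j=j+1$, and the least $J$ with $b_J>2$. We get $K\le128k$, $W\le16$, and $\bar H_0\le8R+1/k$ on $[-1,1]$. By Lemma 2.3, $|(Q-P)(H_0)_v|$ is at most the right side of (9).

The remainder $h=R-H_0$ satisfies $|h|\le2/k$. It is $1$-Lipschitz, being a difference of two nondecreasing $1$-Lipschitz functions. The constant $h(0)$ contributes an error of at most $2\varepsilon/k$. Lemma 2.5, applied to $h-h(0)$ with $A=4/k$, bounds the rest by
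$$C\sqrt{\frac{\log(32m/k^2)}m}+\frac Ck\sqrt{\frac\tau m}\le\frac{C\varepsilon}k.$$
The last step uses $m/k^2\ge\varepsilon^{-2}\log(1/\varepsilon)$ and $m\ge\tau/\varepsilon^2$. This proves (9). ∎

### 2.4 Proof of Corollary 1.4 and Table 1

Against a deterministic algorithm, the adversary of Theorem 1.1 produces a fixed stream. This gives the lower bound.

For the upper bound, take $m$ from Theorem 1.3 with $\delta=1/4$. If $n<m$, keep every point. Otherwise restrict the weights to $\{0,1/m\}$. The resulting game has finitely many rounds and perfect information, so one player has a winning strategy by backward induction. Every adversary strategy loses to uniform sampling with positive probability. The winner is therefore the algorithm, and its output has at most $(1+\varepsilon)m$ points. This argument gives no bound on running time.

The last two columns of Table 1 follow from Theorems 1.1–1.3 and Lemma 2.1. ∎

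## 3 Conclusion

No dimensional coresets survive adaptive input, and we have determined the sample size they need up to constants for three standard losses. For svm and the sigmoid, uniform sampling is optimal among all online algorithms.

For the logistic loss, Theorem 1.2 concerns only uniform sampling from adaptive streams. We do not settle whether a nonuniform online rule, or a fixed input, avoids the factor $\log\log k$. Theorem 1.1 does not cover algorithms that revise earlier weights, such as merge-and-reduce.

## A Related Works

Munteanu et al. (2018) showed that unregularized logistic regression has no small coresets in general. With regularization, Samadian et al. (2020) and Tolochinsky et al. (2022) gave bounds that depend on $d$. The closest works to ours are Alishahi and Phillips (2024) and Alishahi et al. (2026), summarized in Table 1.

Irrevocable weights appear in the online row sampling of Cohen et al. (2016). Sampling against an adaptive adversary was studied by Ben-Eliezer and Yogev (2020). Alon et al. (2021) characterized it for set systems through the Littlestone dimension and related it to online discrepancy. Braverman et al. (2021) proved robustness of importance sampling and merge-and-reduce, with dimension-dependent bounds.

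The contraction lemma used by Alishahi and Phillips requires points that do not depend on the random signs. Its sequential substitute loses a polylogarithmic factor (Rakhlin et al., 2015). Block et al. (2021) remove that factor when the sequential fat-shattering dimension at scale $\gamma$ is $O(\gamma^{-p})$ with $p<2$. Linear classifiers of bounded norm have $p=2$. For them, that paper's entropy integral gives additive error of order $\|w\|\log m/\sqrt m$, which corresponds to size about $(k/\varepsilon)^2\log^2(k/\varepsilon)$.

Several of our ingredients are borrowed. Playing perpendicular to the running sum is the classical strategy in vector balancing games (Spencer, 1977). Gaussian perturbation of a classifier comes from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002), and chaining of posteriors from Audibert and Bousquet (2007). The supermartingale in B.1 is a simple variant of one due to Delyon (2009). The recursion in B.3 is online ridge regression (see Azoury and Warmuth, 2001), and the symmetrization there follows Rakhlin et al. (2015).

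## B Main Tools

We use the Donsker–Varadhan inequality in the following form. Let $Z(\theta)$ be random variables with $\mathbb Ee^{Z(\theta)}\le1$, and let $\pi$ be a fixed probability measure on the parameters $\theta$. Then $U=\log\int e^Z\,d\pi$ satisfies $\mathbb Ee^U\le1$. Moreover, every probability measure $\rho$, even one depending on the data, satisfies
$$\int Z\,d\rho\le\mathrm{KL}(\rho\|\pi)+U.\tag{10}$$

### B.1 Proof of Lemma 2.3

For real $y$,
$$\log(1+y+y^2)\ge\frac{y+y^2}{1+y+y^2}\ge y-y^2.$$
So every bounded random variable $Y$ satisfies $\mathbb Ee^{Y-Y^2}\le e^{\mathbb EY+\mathbb EY^2}$.

Fix one triple $(\psi,s,M)$ and put $\eta=\varepsilon/M$. For $x\in B$ let $\hat x=(x,\sqrt{1-\|x\|^2})$. For $\theta\in\mathbb R^{d+1}$ let $f_\theta(x)=\psi(\langle\hat x,\theta\rangle)$ and $f_\theta(\bot)=0$. Applying the preceding inequality in each round, conditionally on the past, shows that
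$$Z_\pm(\theta)=m\big[\pm\eta(Q-P)f_\theta-\eta^2(Q+P)f_\theta^2\big]$$
satisfies $\mathbb Ee^{Z_\pm(\theta)}\le1$.

Use (10) with $\pi=N(0,s^2I)$ and $\rho=N((w,0),s^2I)$. Under $\rho$, the variable $\langle\hat x,\theta\rangle$ has law $N(\langle x,w\rangle,s^2)$. Put $U=\log(e^{U_+}+e^{U_-})$, so $\mathbb Ee^U\le2$. For all $w$,
$$|(Q-P)(\mathcal N_s\psi)_w|\le\frac\varepsilon M(Q+P)(\mathcal N_s(\psi^2))_w+\frac M{\varepsilon m}\Big(\frac{\|w\|^2}{2s^2}+U\Big).$$
Integrate this over the decomposition. By Jensen's inequality, $\bar U=W^{-1}\int M_aU_a\,d\omega$ satisfies $\mathbb Ee^{\bar U}\le2$. Thus $\bar U\le\tau$ except with probability $2e^{-\tau}$. ∎

### B.2 Proof of Lemma 2.4

For $a\ge0$, both $\mathbb E(g-a)_+$ and $\mathbb E(g-a)_+^2$ are at most $e^{-a^2/2}$. As $s_j\le b_j$, this gives $H_j(y)\le T_j(y)$ for $y\le b_j$.

The $s_j$ are nondecreasing. Set $M_j=2b_j$ and $\psi_J(y)=(y-b_J)_+$. For $j<J$ set
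$$\psi_j(y)=(y-b_j)_+-\mathbb E\Big(y-b_{j+1}+\sqrt{s_{j+1}^2-s_j^2}\,g\Big)_+.$$
Then $\mathcal N_{s_j}\psi_j=H_j-H_{j+1}$ for $j<J$, and $\mathcal N_{s_J}\psi_J=H_J$. These sum to $H_0$, and the bounds on $K$ and $W$ follow by substitution.

For $j<J$ we have $|\psi_j|\le b_j+s_{j+1}\le M_j$. So term $j$ of the envelope is at most $\min(2b_j,\,H_j+H_{j+1})$. The terms with $b_j\le2y$ sum to at most $8y_+$. Every other term with $j<J$ is at most $T_j(y)+T_{j+1}(y)$. Term $J$ is at most $T_J(y)$ when $y<b_J/2$. ∎

### B.3 Proof of Lemma 2.5

We first treat random signs.

**Lemma B.1.** *Let $x_1,\dots,x_n\in B$ be random, with at most $N$ of them nonzero. Let $\chi_t$ be a uniform sign, independent of $x_1,\chi_1,\dots,\chi_{t-1},x_t$. Let $h$ be $1$-Lipschitz with $h(0)=0$ and $|h|\le A\le4$. If $NA^2\ge1$ and $\tau\ge1$, then with probability at least $1-e^{-\tau}$,*
$$\sup_{\|w\|\le1}\sum_t\chi_th(\langle x_t,w\rangle)\le C\sqrt{N\log(2NA^2)}+CA\sqrt{N\tau}.$$

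*Proof.* Let $G_t=\sum_{i\le t}x_ix_i^\top$. For $\lambda\ge1$ and $z\in\mathbb R^n$ define
$$\theta_0=0,\qquad\theta_t=\theta_{t-1}+(G_t+\lambda I)^{-1}x_tz_t,\qquad a_t^\lambda(z)=\langle x_t,\theta_{t-1}\rangle.$$
For fixed $z$, the number $a_t^\lambda(z)$ is determined before $\chi_t$ is drawn. Put
$$D_\lambda=\sum_tx_t^\top G_{t-1}(G_{t-1}+\lambda I)^{-2}x_t,\qquad q_\lambda=\max(1,\lceil D_\lambda\rceil).$$

**One scale.** Fix the data and $\|w\|\le1$, and let $s^2=\lambda/q_\lambda$. Let $\rho_\lambda$ be the law of the sequence generated by
$$z_t=r_t+sg_t,\qquad r_t=\langle x_t,w\rangle-a_t^\lambda(z),$$
where the $g_t$ are independent standard Gaussians. By induction, $(G_t+\lambda I)\theta_t=G_tw+s\sum_{i\le t}g_ix_i$. With $y_t=(G_{t-1}+\lambda I)^{-1}x_t$, this gives
$$r_t=\lambda\langle w,y_t\rangle-s\sum_{i<t}g_i\langle x_i,y_t\rangle.$$
Since $\langle x_t,y_t\rangle\le1$, the Sherman–Morrison formula gives
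$$y_ty_t^\top\preceq2\big[(G_{t-1}+\lambda I)^{-1}-(G_t+\lambda I)^{-1}\big].$$
Summing over $t$ shows $\sum_t\langle w,y_t\rangle^2\le2/\lambda$. Therefore
$$\mathbb E_{\rho_\lambda}\sum_tr_t^2\le2\lambda+s^2D_\lambda\le3\lambda.\tag{11}$$

By the chain rule, $\mathrm{KL}(\rho_\lambda\|N(0,s^2I))=\mathbb E\sum_tr_t^2/(2s^2)\le\frac32q_\lambda$. The prior $\pi_\lambda=\sum_{q\ge1}2^{-q}N(0,\frac\lambda qI)$ does not depend on the data, and
$$\mathrm{KL}(\rho_\lambda\|\pi_\lambda)\le\tfrac32q_\lambda+q_\lambda\log2\le3q_\lambda.$$

**All scales.** Let $\lambda_j=2^j$ for $0\le j\le J$, where $J$ is least with $\lambda_J\ge NA^2$. We index the objects above by $j$. For every $a>0$,
$$\sum_j\frac{\lambda_ja}{(a+\lambda_j)^2}\le\sum_j\min\Big(\frac{\lambda_j}a,\frac a{\lambda_j}\Big)\le4.$$
Applying this to the eigenvalues of each $G_{t-1}$ gives
$$\sum_j\lambda_jq_j\le4N+2\lambda_J\le CN.\tag{12}$$

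For $j<J$ let $f_t^j(z,z')=h(a_t^j(z))-h(a_t^{j+1}(z'))$, with prior $\pi_j\otimes\pi_{j+1}$ and posterior $\rho_j\otimes\rho_{j+1}$. Let $f_t^J(z)=h(a_t^J(z))$, with prior $\pi_J$ and posterior $\rho_J$. Write $\mathbb E_j$ for the posterior mean.

By (11), and by $|h|\le A$ when $j=J$, we have $\mathbb E_j\sum_t(f_t^j)^2\le18\lambda_j$. The divergence from the prior is at most the integer $i_j=3(q_j+q_{j+1})$, where $q_{J+1}=0$.

Let $\tau_j=\tau+J-j+1$. For each $j$ and each integer $i\ge1$, apply (10) to
$$Z=\eta\sum_t\chi_tf_t^j-\frac{\eta^2}2\sum_t(f_t^j)^2,\qquad\eta=\sqrt{\frac{i+\tau_j}{\lambda_j}}.$$
Here $\mathbb Ee^Z\le1$ because $\cosh y\le e^{y^2/2}$. By Markov's inequality and a union bound, all the resulting variables satisfy $U_{j,i}\le i+\tau_j$ with probability at least $1-e^{-\tau}$. On this event, choosing $i=i_j$ gives, for every $w$,
$$\mathbb E_j\sum_t\chi_tf_t^j\le11\sqrt{\lambda_j(i_j+\tau_j)}.$$

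Summed over $j$, the left sides telescope to $\mathbb E_{\rho_0}\sum_t\chi_th(a_t^0(z))$. By (11), this is within $\sqrt{3N}$ of $\sum_t\chi_th(\langle x_t,w\rangle)$. For the right sides, (12) and Cauchy–Schwarz give $\sum_j\sqrt{\lambda_ji_j}\le C\sqrt{N(J+1)}$. Also $\sum_j\sqrt{\lambda_j\tau_j}\le C\sqrt{\lambda_J\tau}$. Since $\lambda_J\le2NA^2$, the lemma follows. ∎

*Proof of Lemma 2.5.* As $h(0)=0$, we may treat $\bot$ as the zero vector. Given the whole sample, draw independent $X_t'\sim P_t$ and form $Q'$ from them. For fixed $w$, the variable $Q'h_w$ has conditional mean $Ph_w$ and conditional variance at most $A^2/m$. By Chebyshev's inequality, for every $b>0$,
$$\Pr\Big[\sup_{\|w\|\le1}|(Q-P)h_w|>b+\frac{2A}{\sqrt m}\Big]\le\frac43\Pr\Big[\sup_{\|w\|\le1}|(Q-Q')h_w|>b\Big].$$

The pairs $(X_t,X_t')$ can also be generated round by round. Draw $Y_t,Y_t'$ independently from $P_t$, then draw a uniform sign $\chi_t$, and swap the two points if $\chi_t=-1$. This gives
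$$m(Q-Q')h_w=\sum_t\chi_th_w(Y_t)-\sum_t\chi_th_w(Y_t').$$
Each of the sequences $Y,Y'$ has at most $2m$ nonzero terms, except with probability $e^{-m/3}\le e^{-\tau}$. In each sum, replace any nonzero terms after the first $2m$ by zero. Now apply Lemma B.1 with $N=2m$ to both sequences, and to both $h$ and $-h$. The total failure probability is at most $\frac43\cdot6e^{-\tau}=8e^{-\tau}$. ∎
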